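# The Optimal Interpolation Between General and Down-Closed Convex Sets in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mualem, Tukan and Feldman studied the maximization of a non-negative DR-submodular function over the sum of a general convex body and a down-closed one. Their guarantee interpolates between $\frac14(1-m)$ and $1/e$. We characterize the best possible interpolation as a first-order version of the symmetry gap. One algorithm attains it, up to a factor of $1-\varepsilon$, with polynomially many value queries and quasi-polynomial preprocessing, while exceeding it requires exponentially many queries. In particular, this algorithm attains the optimal oracle ratio for down-closed bodies and for matroids. We also give a polynomial time algorithm with an explicit guarantee that improves on the previous bounds. Both algorithms extend to the online setting.

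## 1 Introduction

How well a non-monotone DR-submodular function $F\colon[0,1]^n\to\mathbb R_{\ge0}$ can be maximized depends on the shape of the constraint. For a general convex body, the optimal ratio is $\frac14(1-m)$, where $m$ is the least $\ell_\infty$ norm of a feasible vector [7, 12]. Down-closed bodies admit much better ratios.

To connect the two cases, Mualem, Tukan and Feldman [13] considered constraints $K=(K_N+K_D)\cap[0,1]^n$. Here $K_N$ is a general convex body, $K_D$ is a down-closed one, and $m=\min_{y\in K_N}\|y\|_\infty$. Let us call $q\in K_N$ and $p_1,p_2\in K_D$ with $q+p_1\le\mathbf 1$ a *benchmark*, and call
$$f=(f_0,f_1,f_2)=\big(F(q+p_1),\,F(p_1),\,F(p_2)\big)$$
its *value vector*. The main theorem of [13] guarantees, against every benchmark, the value $(1-m)S(f)$, where
$$S(f)=\max_{0\le t\le T\le1}\Big\{e^{-T}(1-e^{-t})f_0+\tfrac{t^2}{2}e^{-t-T}f_1+(T-t)e^{-T}f_2\Big\}.\tag{1}$$
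The guarantee has error terms, one of which is $O(\varepsilon\beta D^2/(1-m))$ for a $\beta$-smooth $F$ and a body of diameter $D$.

The ratio for down-closed bodies has since been raised to $\kappa\triangleq2\sqrt3-3\approx0.4641$ by Aggarwal and Du [1]. Running their algorithm on $K_D$ alone yields $(1-m)\kappa f_2$ (see Lemma 2.2). Thus, to our knowledge, the best guarantee available so far is $(1-m)\max\{S(f),\kappa f_2\}$.

**Our contribution.** We define a function $\Gamma_m(f)$ by an extremal problem about polynomials, and prove the following.

- The value $(1-\varepsilon)\Gamma_m(f)$ can be obtained with polynomially many value queries, and with no additive error (Theorem 4.1). The running time is polynomial, except for a table that is independent of $F$ and the bodies and takes quasi-polynomial time to build.
- For every $m$ and $f$, obtaining $\Gamma_m(f)+\varepsilon$ requires exponentially many value and gradient queries (Theorem 6.1). Hence, $\Gamma_m$ is the optimal replacement for $(1-m)S$. It also follows that $\Gamma_0(1,1,1)$ is the exact oracle threshold for both down-closed bodies and matroids (Corollary 6.2).
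- An explicit guarantee can be obtained in polynomial time (Theorem 4.2). It is never below $(1-m)\max\{S(f),\kappa f_2\}$. It strictly exceeds the guarantee of [13] whenever $f_2>0$, and it strictly exceeds both earlier bounds whenever $0<f_1=f_2<f_0$.
- Both guarantees hold online as well (Theorem 5.1).

The next table lists the explicit guarantees for $f=(1,\rho,\rho)$, divided by $1-m$.

| $\rho$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| Mualem et al. [13] | .250 | .262 | .274 | .287 | .315 | .368 |
| Better of [13] and [1] | .250 | .262 | .274 | .287 | .371 | .464 |
| Theorem 4.2, every $m$ | .250 | .270 | .292 | .315 | .381 | .464 |
| Theorem 4.2, $m\ge1/9$ | .250 | .275 | .300 | .325 | .400 | .500 |

We do not have a closed form for $\Gamma_m$. In particular, our algorithm is optimal for down-closed bodies, but we do not determine whether its ratio there is strictly larger than $\kappa$.

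### 1.1 Related work

**Offline optimization.** For down-closed bodies, the ratio $1/e$ [3, 10] was improved in several steps to $0.401$ [4], then to $4/9$ by Aggarwal and Lu [2], and then to $\kappa$ [1]. The known upper bounds come from Vondrák's symmetry gap technique [17]. They are $0.478$ [14], $8/17$ [9] and roughly $0.47044$ [2]. Theorem 4.1 is a converse to a slight extension of this technique. It resembles in spirit Raghavendra's theorem [16], which matches an algorithm to a hardness result for constraint satisfaction problems without evaluating their common ratio.

**Online optimization.** The ratio $\frac14(1-m)$ and the interpolation of [13] are also available online [12, 13]. Pedramfar and Aggarwal [15] formulated a general reduction to online linear optimization, based on inequalities that compare an action with every competitor up to a linear term. This reduction underlies [1, 2], and we use it too.

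### 1.2 Paper organization

Section 2 collects notation and tools. Section 3 explains the approach and defines $\Gamma_m$. Sections 4 and 5 give the offline and online algorithms, and Section 6 proves the matching hardness result.

## 2 Preliminaries

Vector inequalities, as well as $\vee$ (maximum) and $\wedge$ (minimum), are coordinate-wise. Scalar functions are also applied to vectors coordinate-wise.

The objective $F$ is non-negative, continuously differentiable and *DR-submodular*, which means that $\nabla F(x)\ge\nabla F(x')$ whenever $x\le x'$. For smooth functions, this says that all second partial derivatives are non-positive. Such a function is concave on the segment between any two comparable vectors. It stays DR-submodular when composed with an affine map whose matrix is non-negative.

We may query $F$ anywhere in the cube. As in [13], we assume that linear functions can be optimized over bodies defined by polynomially many linear constraints and membership constraints in $K_N,K_D\subseteq[0,1]^n$. From now on, $m<1$ is any number for which we know an *anchor* $a\in K_N$ with $\|a\|_\infty\le m$. "Polynomial" means polynomial in $n$, $1/\varepsilon$ and $1/(1-m)$.

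### 2.1 Basic Tools for DR-submodular Functions

The first lemma is standard.

**Lemma 2.1.** Let $x,x'\in[0,1]^n$ and $s,s'\in[0,1]$. If $x'\ge sx$ and $\mathbf 1-x'\ge s'(\mathbf 1-x)$, then $F(x')\ge ss'F(x)$.

*Proof.* Let $v=x\wedge x'$. We can write $v=sx+(1-s)v_1$ with $\mathbf 0\le v_1\le x$, and $x'=s'v+(1-s')v_2$ with $v\le v_2\le\mathbf 1$. Concavity and non-negativity give $F(v)\ge sF(x)$ and $F(x')\ge s'F(v)$. ∎

**Lemma 2.2.** Suppose that $v\in[0,1]^n$ obeys $ry\le v\le ry+z$ for some $y\in K_N$, $z\in K_D$ and $r\in[0,1]$. Then $w=v\vee((1-r)a+ry)$ belongs to $K$, and $F(w)\ge(1-m)F(v)$.

*Proof.* The vector $(1-r)a+ry$ is in $K_N$, and $w$ exceeds it by a vector between $\mathbf 0$ and $z$. Thus, $w\in K$. Moreover,
$$1-(1-r)a_i-ry_i\ge(1-m)(1-ry_i)\ge(1-m)(1-v_i),$$
so Lemma 2.1 applies with $s=1$ and $s'=1-m$. ∎

We say that $w$ *$\gamma$-covers* $x$ if there is a vector $g$ such that
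$$F(w)+\langle g,o-x\rangle\ge\gamma F(o)\qquad\forall o\in[0,1]^n,$$
and an unbiased estimate of $g$, of norm at most $\mathrm{poly}(n)\cdot\max\|\nabla F\|_\infty$, can be sampled in polynomial time using gradient queries. Among our algorithms, only the explicit one uses the next result.

**Theorem 2.3** (Theorem 4.2 and Lemma 5.2 of [1]). Let $h(t)=1-e^{-t}$ for $t\le1-\sqrt3/2$, and $h(t)=2t/(\sqrt3+2t)$ otherwise. Then $h(x)$ $\kappa$-covers $x$ for every $x\in[0,1]^n$.

Directly from the definition of $h$, for every $t\in[0,1]$,
$$\max\Big\{\frac{t}{1+t},(1-\kappa)t\Big\}\le h(t)\le t,\qquad\frac1{1-h(t)}\ge\min\Big\{e^t,1+\frac{2t}{\sqrt3}\Big\}.\tag{2}$$

### 2.2 Online Linear Optimization

In each of $L$ steps, a learner picks a vector $\mu^{(t)}$ in a convex body of diameter $D'$, and then sees a vector $g^{(t)}$ of norm at most $G'$. Regularized-Follow-the-Leader, the learner used in [13], ensures that every $\nu$ in the body obeys
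$$\sum_{t=1}^L\langle g^{(t)},\nu-\mu^{(t)}\rangle\le O(D'G'\sqrt L).\tag{3}$$
The learner is deterministic, so $g^{(t)}$ may depend on $\mu^{(t)}$. Offline, one may instead use online conditional gradient, which needs one linear optimization per step and has regret $O(D'G'L^{3/4})$. See [11] for both learners.

## 3 Our Technique

Let $\Lambda=\{\ell=(\ell_0,\ell_1,\ell_2)\in\{0,1\}^3:\ell_1\le\ell_0\}$. For an integral benchmark, one of these six *labels* records the entries of $q+p_1$, $p_1$ and $p_2$ in a given coordinate. If $\mu$ is an array whose rows are distributions over $\Lambda$, define
$$x^j(\mu)_i=\sum_{\ell\in\Lambda}\ell_j\,\mu_{i,\ell}\quad(j=0,1,2),\qquad y(\mu)=x^0(\mu)-x^1(\mu).$$
A *state* is such an array with $n$ rows for which $y(\mu)\in K_N$ and $x^1(\mu),x^2(\mu)\in K_D$. The states form a convex body $\mathcal S$ of diameter at most $\sqrt{2n}$. For every benchmark, there is a state $\nu$ with $(x^0(\nu),x^1(\nu),x^2(\nu))=(q+p_1,p_1,p_2)$.

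Our algorithm holds a state $\mu$ as a guess for $\nu$. It groups coordinates with similar rows into classes, and examines vectors that are constant on each class. Suppose that the gradient at one of these vectors distinguishes $\nu$ from $\mu$. Then a linear learner can use it to improve the guess. If no such gradient exists, then the objective is symmetric to first order, and that is all that Vondrák's construction [17] needs to produce a hard instance. The minimax theorem turns this dichotomy into a single distribution over queries and outputs that works for every objective.

We now formalize first-order symmetry. A *frame* consists of a number $k$ of classes, a vector $\hat a\in[0,m]^k$, and an array $\pi$ whose $k$ rows are distributions over $\Lambda$ with positive rational entries. It determines the following objects.

- $\hat K_N$ is the segment between $\hat a$ and $y(\pi)$, and $\hat K_D$ is the down-closure of the segment between $x^1(\pi)$ and $x^2(\pi)$. We set $W=(\hat K_N+\hat K_D)\cap[0,1]^k$.
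- For $v\in[0,1]^k$, the *diagonal* point $\iota v\in[0,1]^{[k]\times\Lambda}$ is given by $(\iota v)_{c,\ell}=v_c$.
- For $u\in[0,1]^{[k]\times\Lambda}$, the vector $\bar u\in[0,1]^k$ is given by $\bar u_c=\sum_\ell\pi_{c,\ell}u_{c,\ell}$.
- For $j=0,1,2$, the point $u^j$ is given by $u^j_{c,\ell}=\ell_j$.

For a polynomial $G$ on $[0,1]^{[k]\times\Lambda}$, let $\operatorname{val}(G)=\max_{v\in W}G(\iota v)$. The *imbalance* of $G$ is
$$\psi^G_{c,\ell}(v)=\partial_{c,\ell}G(\iota v)-\pi_{c,\ell}\sum_{\ell'\in\Lambda}\partial_{c,\ell'}G(\iota v)\qquad(v\in[0,1]^k).$$

**Definition 3.1.** A *template* is a frame together with a non-negative DR-submodular polynomial $G$ whose imbalance is identically zero. For $f\in\mathbb R^3$, let
$$\Gamma_m(f)=\inf\{\operatorname{val}(G): G\text{ is a template with }G(u^j)\ge f_j\text{ for }j=0,1,2\}.$$

Every function of $\bar u$ has zero imbalance. We use one such function twice, in a role that it also plays in [17]:
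$$J(u)=1-\Big(\frac1k\sum_c\bar u_c\Big)^2.$$
It takes values in $[0,1]$, and all its second partial derivatives are at most $-2\pi_{\min}^2/k^2$, where $\pi_{\min}$ is the smallest entry of $\pi$.

Let $\mathcal A_m$ be the set of all $\alpha\in[0,1]^3$ such that $\langle\alpha,f\rangle\le\Gamma_m(f)$ for every $f\ge\mathbf 0$. This set is down-closed.

**Lemma 3.2.** For every $f\ge\mathbf 0$, we have $\Gamma_m(f)=\max_{\alpha\in\mathcal A_m}\langle\alpha,f\rangle$ and $(1-m)\Gamma_0(f)\le\Gamma_m(f)\le\Gamma_0(f)$.

*Proof.* Constant polynomials show that $0\le\Gamma_m(f)\le\max\{0,f_0,f_1,f_2\}$ on $\mathbb R^3$. Scaling $G$ shows that $\Gamma_m$ is positively homogeneous. It is also subadditive. Indeed, given two templates, take the disjoint union of their classes and add their polynomials. The new set $W$ projects into both of the old ones.

Hence, $\Gamma_m$ has a subgradient $\alpha$ at $f$, which obeys $\langle\alpha,f'\rangle\le\Gamma_m(f')$ for all $f'\in\mathbb R^3$, with equality at $f$. Taking $f'$ to be plus or minus a unit vector gives $\alpha\in[0,1]^3$.

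A template for the parameter $0$ is also a template for $m$, so $\Gamma_m\le\Gamma_0$. Conversely, replace $\hat a$ by $\mathbf 0$ in a template for $m$. By Lemma 2.2, applied to $G\circ\iota$, $\hat K_N$ and $\hat K_D$, this increases $\operatorname{val}(G)$ by a factor of at most $1/(1-m)$. ∎

## 4 Offline Maximization

This section proves the following two theorems.

**Theorem 4.1.** There is a randomized algorithm that, given $\varepsilon\in(0,1)$, makes polynomially many value queries and outputs $w\in K$ such that, for every benchmark,
$$\mathbb E[F(w)]\ge(1-\varepsilon)\,\Gamma_m(f).$$
It runs in polynomial time, except for building and sampling a table that depends only on $n$, $m$ and $\varepsilon$. This takes time $2^{\mathrm{poly}(\log n,\,1/\varepsilon,\,1/(1-m))}$.

**Theorem 4.2.** There is a randomized polynomial time algorithm that, given $\varepsilon\in(0,1)$ and value and gradient oracles, outputs $w\in K$ such that $\mathbb E[F(w)]\ge(1-\varepsilon)(1-m)\Phi(f)$ for every benchmark. Here $\Phi(f)$ is the largest of the following expressions.

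- (a) $\frac14f_0+\frac{11-6\sqrt2}{28}f_1$.
- (b) $\frac14f_0+\frac1{48}f_2$.
- (c) $\kappa(1-\kappa)f_0+\frac{\kappa^2}2f_1$.
- (d) $\max_{r\in[0,1]}\kappa\,\omega(r)\,[rf_0+(1-r)f_1]$, where $\omega(r)=(1-r)\min\{e^r,1+2r/\sqrt3\}$.
- (e) $\kappa f_2$.
- (f) If $m\ge1/9$, also $\frac14f_0+\frac18f_1$ and $\frac12f_2$.

Section 4.1 develops the part common to both algorithms. Sections 4.2 and 4.3 prove the two theorems, and Section 4.4 compares $\Phi$ with the earlier bounds. It suffices to prove both theorems with $1-O(\varepsilon)$ in place of $1-\varepsilon$.

### 4.1 Reduction to Online Linear Optimization

We first normalize the instance in four steps. The last step follows [1].

1. Replace $m$ by $\max\{m,\varepsilon\}$. Both guarantees lose a factor of at most $1-\varepsilon$; for $\Gamma_m$, this follows from Lemma 3.2.

2. Let $b_i=\max_{y\in K_N}y_i+\max_{z\in K_D}z_i$. Delete the coordinates with $b_i=0$. If $0<b_i<\varepsilon$, restrict coordinate $i$ to $[0,b_i/\varepsilon]$ and stretch this range to $[0,1]$. No feasible vector or benchmark is lost, $\|a\|_\infty\le m$ still holds, and now $b_i\ge\varepsilon$ for all $i$.

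   Let $y'\in K_N$ and $z'\in K_D$ be the averages of the $n$ maximizers above, and set $x^\circ=(1-\frac{1-m}4)a+\frac{1-m}4(y'+z')$. Then $x^\circ\in K$, and
$$\tau\le x_i^\circ\le\frac{1+m}2\le1-\tau,\qquad\text{where }\tau\triangleq\frac{\varepsilon(1-m)}{4n}.$$

3. Lemma 2.1 gives $F(x^\circ)\ge\tau^2\max F$. Ignoring the trivial case $F\equiv0$, scale $F$ so that $F(x^\circ)=\tau^2$. Then $F\le1$.

4. Replace $F(x)$ by $F((1-\varepsilon)x+\varepsilon x^\circ)$. The inner map sends $K$ into $K$, and it is applied to the final output. By Lemma 2.1, every value keeps at least a $(1-\varepsilon)^2$ fraction of its size. The image of the map is at distance at least $\varepsilon\tau$ from the boundary of the cube, so concavity in each coordinate bounds the new partial derivatives.

We may therefore assume that
$$0\le F\le1,\qquad|\partial_iF|\le\frac1{\varepsilon\tau}\quad\forall i\in[n].\tag{4}$$
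Let $\delta=\varepsilon\tau^2$, and note that $\delta=\varepsilon F(x^\circ)$.

**Definition 4.3.** For $\alpha\in[0,1]^3$, an *$\alpha$-scheme* is a randomized procedure that receives a state $\mu$. It picks $w\in K$ without querying $F$, and then uses polynomially many queries to compute $g\in\mathbb R^{[n]\times\Lambda}$ of polynomially bounded norm. For every $F$ obeying (4) and every $\nu\in\mathcal S$, it must satisfy
$$\mathbb E[F(w)]+\langle\mathbb E[g],\nu-\mu\rangle\ge(1-O(\varepsilon))\sum_j\alpha_jF(x^j(\nu))-O(\delta).\tag{5}$$

> **Algorithm 1** (input: a polynomially long list of schemes)
>
> 1. For each scheme, start a linear learner over $\mathcal S$, and repeat the following $L$ times: get a state $\mu$ from the learner, run the scheme on $\mu$ to get $(w,g)$, and pass $g$ to the learner.
> 2. Return the best among $x^\circ$ and all the vectors $w$ produced.

**Lemma 4.4.** For a large enough polynomial $L$, the expected value of the output of Algorithm 1 is at least $(1-O(\varepsilon))\langle\alpha,f\rangle$, for every benchmark and every $\alpha$ that has a scheme in the list.

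*Proof.* Let $\nu$ be the state of the benchmark. Inequality (5) holds in each step, conditioned on the past. Average it over the $L$ steps. By (3), the linear terms average to at most $\delta$ when $L$ is a large enough polynomial. The output therefore has expected value at least $(1-O(\varepsilon))\langle\alpha,f\rangle-O(\delta)$. Its value is also at least $F(x^\circ)=\delta/\varepsilon$, so the additive term is absorbed into the factor $1-O(\varepsilon)$. ∎

For the same reason, changing each entry of $\alpha$ by $O(\delta)$ is harmless.

### 4.2 The Optimal Algorithm

We use a single frame for all instances. Let
$$\theta=\Big\lceil\frac{12}{\varepsilon(1-m)}\Big\rceil^{-1},\qquad\eta=\theta\tau,\qquad\mathcal T=\{(1+\theta)^{-j}:j=0,1,\dots\}\cap[\eta,1].$$
There is one class $c$ for each choice of $\hat a_c\in(\mathcal T\cup\{0\})\cap[0,m]$ and $(t_\ell)_\ell\in\mathcal T^\Lambda$. Its row is $\pi_{c,\ell}=t_\ell/\sum_{\ell'}t_{\ell'}$. Thus, $k=O((\theta^{-1}\log\eta^{-1})^7)$ and $\pi_{\min}\ge\eta/6$. We use $e,e'$ to denote elements of $[k]\times\Lambda$, and we write $d=6k$.

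Let $R=\lceil(n/(\varepsilon\tau\delta))^2\rceil$ and $N=nR$. Let $\mathcal P$ be the set of Bernstein polynomials $G(u)=\mathbb E[\varphi(Y)]$, where the entries $Y_e\sim\mathrm{Bin}(N,u_e)$ are independent, and $\varphi\colon\{0,\dots,N\}^d\to[0,1]$ obeys
$$\varphi(s+\mathbf 1_e+\mathbf 1_{e'})-\varphi(s+\mathbf 1_e)-\varphi(s+\mathbf 1_{e'})+\varphi(s)\le0\tag{6}$$
whenever the left side is defined, including for $e=e'$. The set $\mathcal P$ is a polytope. Its members are DR-submodular, because their second derivatives are non-negative combinations of the differences in (6).

The key step is to show that a small imbalance can be repaired at a small cost.

**Lemma 4.5.** There is a polynomially bounded number $C$ such that, for all $\alpha\in\mathcal A_m$ and $G\in\mathcal P$,
$$\operatorname{val}(G)+C\max_{e,v}|\psi_e^G(v)|\ge\sum_j\alpha_jG(u^j).$$

*Proof.* Write $\psi=\psi^G$, let $\Psi$ be the maximum in the statement, and define
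$$E(u)=\sum_eu_e\,\psi_e(\bar u).$$
For every class $c$, the sum $\sum_\ell\psi_{c,\ell}$ vanishes identically. Therefore,
$$\partial_{c,\ell}E(\iota v)=\psi_{c,\ell}(v)+\pi_{c,\ell}\sum_{c'}v_{c'}\,\partial_c\Big(\sum_{\ell'}\psi_{c',\ell'}\Big)(v)=\psi_{c,\ell}(v).$$
It follows that $E$ has imbalance $\psi$, and that $G-E$ has zero imbalance.

Each $\psi_e$ has degree at most $6N$ in every variable. Markov's inequality for polynomials states that $\max_{[0,1]}|p'|\le2(\deg p)^2\max_{[0,1]}|p|$. With $M=72N^2$, it bounds the first partial derivatives of $\psi_e$ by $M\Psi$, and the second ones by $M^2\Psi$. Hence,
$$|E|\le d\Psi,\qquad|\partial_e\partial_{e'}E|\le(2M+dM^2)\Psi\le2dM^2\Psi.$$

Now let $C'=dM^2k^2/\pi_{\min}^2$ and $C=2d+C'$, and consider
$$G'=G-E+d\Psi+C'\Psi J.$$
This polynomial has zero imbalance and non-positive second partial derivatives, and it obeys $G\le G'\le G+C\Psi$. In particular, it is a template, and so
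$$\operatorname{val}(G)+C\Psi\ge\operatorname{val}(G')\ge\Gamma_m\big(G(u^0),G(u^1),G(u^2)\big)\ge\sum_j\alpha_jG(u^j).\qquad∎$$

The set $W$ consists exactly of the vectors $v\le\mathbf 1$ of the form
$$v_c=(1-r)\hat a_c+r\,y(\pi)_c+\zeta_c\big[\lambda x^1(\pi)_c+(1-\lambda)x^2(\pi)_c\big],\qquad r,\lambda,\zeta_c\in[0,1].\tag{7}$$
Truncating the right side at $1$ amounts to decreasing $\zeta_c$. Thus, the truncated formula is a Lipschitz map from $[0,1]^{k+2}$ onto $W$. Let $W'$ be the image of a uniform grid under this map, and let $V$ be a uniform grid in $[0,1]^k$.

The members of $\mathcal P$ have polynomially bounded first and second derivatives. We can therefore give both grids an inverse polynomial mesh such that restricting the two maxima of Lemma 4.5 to $W'$ and $V$ decreases its left side by at most $\delta$.

A *certificate* for $\alpha$ is a distribution over tuples $(v,v',e,\sigma)\in W'\times V\times([k]\times\Lambda)\times\{\pm1\}$ such that
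$$\mathbb E\big[G(\iota v)+C\sigma\,\psi_e^G(v')\big]\ge\sum_j\alpha_jG(u^j)-\delta\qquad\forall G\in\mathcal P.\tag{8}$$

**Lemma 4.6.** Every $\alpha\in\mathcal A_m$ has a certificate. Given $\alpha$, one can find a certificate, or decide that none exists, in time $2^{\mathrm{poly}(\log n,\,1/\varepsilon,\,1/(1-m))}$.

*Proof.* By Lemma 4.5 and the choice of the grids, for every $G\in\mathcal P$ there is a single tuple satisfying the inequality in (8). This inequality is affine in $G$, and $\mathcal P$ is a polytope. The minimax theorem therefore gives one distribution that works for all $G$.

For a fixed distribution, finding the worst $G$ is a linear program in $\varphi$. Dualizing it expresses (8) by linear constraints. The resulting program has size polynomial in $(N+1)^d$, $|W'|$ and $|V|$, and each of these is a polynomial raised to the power $O(k)$. ∎

It remains to apply a certificate to the actual objective.

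**Lemma 4.7.** A certificate for $\alpha\in[0,1]^3$ yields an $\alpha$-scheme. The scheme uses only value queries, and runs in polynomial time after drawing one tuple from the certificate.

*Proof.* Fix a state $\mu$, and draw $(v,v',e,\sigma)$ from the certificate.

*Assigning classes.* For each coordinate $i$, round $a_i$ down to $\mathcal T\cup\{0\}$, and round every $\mu_{i,\ell}$ up to $\mathcal T$. This determines a class $c(i)$. A rounded entry $t_\ell$ lies between $\mu_{i,\ell}$ and $(1+\theta)(\mu_{i,\ell}+\eta)$. Since $\eta\le\theta/4$, we get $1\le\sum_\ell t_\ell\le1+3\theta$. Hence, for $c=c(i)$,
$$\pi_{c,\ell}\ge(1-3\theta)\mu_{i,\ell},\qquad|\mu_{i,\ell}-\pi_{c,\ell}|\le3\theta\pi_{c,\ell}+\eta,\qquad|a_i-\hat a_c|\le\theta\hat a_c+2\eta.\tag{9}$$
For any $v\in[0,1]^k$, let $v_*\in[0,1]^n$ be the vector with entries $v_{c(i)}$.

*The output.* Represent $v$ as in (7), and define
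$$w'_i=(1-r)a_i+r\,y(\mu)_i+\zeta_{c(i)}\big[\lambda x^1(\mu)_i+(1-\lambda)x^2(\mu)_i\big],\qquad w=(1-\varepsilon)w'+\varepsilon x^\circ.$$
Both vectors belong to $K_N+K_D$. Each of $y,x^1,x^2$ sums at most three entries of a row, so (9) gives $|w'_i-v_{c(i)}|\le3\theta v_{c(i)}+6\eta$. We also have $3\theta\le\varepsilon$, $6\eta\le\varepsilon\tau$ and $3\theta+6\eta\le\varepsilon(1-m)/2$. Together with the bounds on $x^\circ$, these imply
$$w\ge(1-\varepsilon)^2v_*,\qquad\mathbf 1-w\ge(1-\varepsilon)(\mathbf 1-v_*).$$
Thus, $w\in K$, and Lemma 2.1 yields
$$F(w)\ge(1-\varepsilon)^3F(v_*).\tag{10}$$

*The linear term.* Let $\hat F(x)=\mathbb E[F(X/R)]$, where the entries $X_i\sim\mathrm{Bin}(R,x_i)$ are independent. By (4),
$$|\hat F-F|\le\frac n{\varepsilon\tau\sqrt R}\le\delta.$$
If $X_i$ alone is drawn from $\mathrm{Bin}(R-1,x_i)$ instead, then $R\,[F((X+\mathbf 1_i)/R)-F(X/R)]$ is an unbiased estimate of $\partial_i\hat F(x)$. Its absolute value is at most $R$.

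Write $e=(c,\ell)$. For each $i$ with $c(i)=c$, let $g_{i,\ell}$ be $(1-\varepsilon)^3(1-3\theta)C\sigma$ times such an estimate of $\partial_i\hat F(v'_*)$. All other entries of $g$ are zero. This completes the description of the scheme.

*The polynomial of a competitor.* Fix $\nu\in\mathcal S$, and define the rows
$$\tilde\nu_i=\pi_{c(i)}+(1-3\theta)(\nu_i-\mu_i).$$
By (9), each of them is a distribution that is at least $(1-3\theta)\nu_i$. Lemma 2.1 then gives
$$F(x^j(\tilde\nu))\ge(1-3\theta)^2F(x^j(\nu)).\tag{11}$$
For the analysis only, define
$$G(u)=\hat F\Big(\Big(\sum_\ell\tilde\nu_{i,\ell}\,u_{c(i),\ell}\Big)_{i\in[n]}\Big).$$

We claim that $G\in\mathcal P$. Consider the ground set $[n]\times[R]$. Let the value of a subset be $F(X/R)$, where $X_i$ counts its elements in $\{i\}\times[R]$. This set function is submodular. Independently give each element of $\{i\}\times[R]$ a label $\ell\sim\tilde\nu_i$, and place it in group $(c(i),\ell)$. Pad every group to size $N$ with dummy elements that do not affect the value, and order every group uniformly at random. Let $\varphi(s)$ be the expected value of the set formed by the first $s_e$ elements of each group $e$.

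For $e\ne e'$, Inequality (6) follows from submodularity. For $e=e'$, it follows from submodularity and the exchangeability of the next two elements of the group. Finally, let the entries $s_e\sim\mathrm{Bin}(N,u_e)$ be independent. Then every element of $\{i\}\times[R]$ is chosen independently with probability $\sum_\ell\tilde\nu_{i,\ell}u_{c(i),\ell}$. Hence, $G(u)=\mathbb E[\varphi(s)]$, which proves the claim.

*Conclusion.* We have $G(\iota v)=\hat F(v_*)$ and $G(u^j)=\hat F(x^j(\tilde\nu))$. By the chain rule,
$$\psi^G_{c,\ell}(v')=\sum_{i:c(i)=c}(\tilde\nu_{i,\ell}-\pi_{c,\ell})\,\partial_i\hat F(v'_*)=(1-3\theta)\sum_{i:c(i)=c}(\nu_{i,\ell}-\mu_{i,\ell})\,\partial_i\hat F(v'_*).$$
Therefore, $\langle\mathbb E[g],\nu-\mu\rangle=(1-\varepsilon)^3\,\mathbb E[C\sigma\psi_e^G(v')]$. The polynomial $G$ does not depend on the drawn tuple, so (8) applies to it. Multiplying (8) by $(1-\varepsilon)^3$, and using (10), (11) and $|\hat F-F|\le\delta$, we obtain
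$$\mathbb E[F(w)]+\langle\mathbb E[g],\nu-\mu\rangle\ge(1-\varepsilon)^5\sum_j\alpha_jF(x^j(\nu))-5\delta.\qquad∎$$

*Proof of Theorem 4.1.* For every $\alpha\in[0,1]^3$ whose entries are multiples of $\delta$, search for a certificate using Lemma 4.6. The certificates found form the table. Run Algorithm 1 with the corresponding schemes.

By Lemma 3.2, $\Gamma_m(f)=\langle\alpha,f\rangle$ for some $\alpha\in\mathcal A_m$. Rounding $\alpha$ down to multiples of $\delta$ keeps it in $\mathcal A_m$ and loses at most $3\delta$. The rounded vector has a certificate, so Lemma 4.4 completes the proof. ∎

Notice that the algorithm never needs to know $\Gamma_m$ or $\mathcal A_m$.

### 4.3 The Explicit Algorithm

We now construct schemes without a table. Aggarwal and Lu [2, Lemma 4.1] showed that the vector $x/(c+x)$ covers $x$, using two chains in the style of double greedy [5]. We adapt their proof to show that an entire box of vectors covers $x$. This freedom allows us to meet the lower bounds imposed by $K_N$.

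**Lemma 4.8.** Let $A,\gamma>0$ and $x,w\in[0,1]^n$. Then $w$ $\gamma$-covers $x$, provided that
$$\frac{\gamma x_i}{A+\gamma x_i}\le w_i\le1-A-\gamma(1-x_i)\qquad\forall i\in[n].$$
We call this range the *$(A,\gamma)$-window* of $x$.

*Proof.* Let $s_i=Aw_i-\gamma x_i(1-w_i)$, which is non-negative by the lower bound on $w_i$. Define $B_i\ge0$ by $B_i(1-w_i)=s_i+\gamma w_i(1-x_i)$. The upper bound on $w_i$ gives
$$A+\gamma+B_i=\frac{A+\gamma(1-x_i)}{1-w_i}\le1.$$
Renumber the coordinates so that $B_1\le\dots\le B_n$.

Obtain $Z^i$, $o^i$ and $U^i$ from $\mathbf 0$, $o$ and $\mathbf 1$, respectively, by replacing their first $i$ coordinates with those of $w$. Let $P_i$, $O_i$ and $Q_i$ be the averages of $\partial_iF$ over the segments $[Z^{i-1},Z^i]$, $[o^{i-1},o^i]$ and $[U^{i-1},U^i]$. Corresponding points of these segments are ordered, so $P_i\ge O_i\ge Q_i$.

Set $g_i=\gamma[(1-w_i)P_i+w_iQ_i]$. This number does not depend on $o$, and it can be estimated by sampling a point on each of two segments. Since $o_i-w_i=(1-w_i)o_i-w_i(1-o_i)$,
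$$\begin{aligned}\gamma[F(o^{i-1})-F(o^i)]&\le\gamma(1-w_i)o_iP_i-\gamma w_i(1-o_i)Q_i\\&=g_i(o_i-x_i)+\gamma(1-w_i)x_iP_i-\gamma w_i(1-x_i)Q_i\\&\le g_i(o_i-x_i)+Aw_iP_i-B_i(1-w_i)Q_i\\&=g_i(o_i-x_i)+A[F(Z^i)-F(Z^{i-1})]+B_i[F(U^i)-F(U^{i-1})],\end{aligned}$$
where the second inequality adds $s_i(P_i-Q_i)\ge0$.

Now sum over $i$. Since $F\ge0$ and the $B_i$ are non-negative and non-decreasing, summation by parts bounds the sum of the last terms by $B_nF(w)$. Thus,
$$\gamma F(o)\le\langle g,o-x\rangle+(\gamma+A+B_n)F(w)\le\langle g,o-x\rangle+F(w).\qquad∎$$

Two covering vectors can be averaged when they are comparable. Like the analysis in [13], this collects extra value from a smaller vector that is built for the down-closed part.

**Lemma 4.9.** Let $l_1\le l_2$ and $\phi$ be vectors in $[0,1]^n$. For $\lambda\in[0,1]$, let $l=\lambda l_2+(1-\lambda)l_1$. One can compute a vector $t$ with $\mathbf 0\le t\le\phi$ such that
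$$F(l\vee\phi)\ge\lambda F(l_2\vee t)+(1-\lambda)F(l_1\vee t).$$

*Proof.* Coordinate $i$ of $\lambda(l_2\vee t)+(1-\lambda)(l_1\vee t)$ is continuous and piecewise linear in $t_i$. It equals the $i$-th entry of $l$ at $t_i=0$, and it is at least $\phi_i$ at $t_i=\phi_i$. Hence, we can choose $t$ so that this vector equals $l\vee\phi$. Since $l_1\vee t\le l_2\vee t$, the inequality follows by concavity. ∎

*Proof of Theorem 4.2.* By Lemma 4.4, it suffices to give a scheme for each linear expression in the theorem. In (d), we let $r$ range over the multiples of $\delta$.

Given a state $\mu$, write $y=y(\mu)$, $z=x^1(\mu)$, $z'=x^2(\mu)$ and $x=y+z$. We compare vectors covering $x$, $z$ and $z'$ with $x^0(\nu)$, $x^1(\nu)$ and $x^2(\nu)$, respectively. The resulting correction terms are linear in $\nu-\mu$, as (5) requires.

In cases (a)–(e), we construct a vector $v$ to which Lemma 2.2 applies. That lemma supplies the output and the factor $1-m$. In cases (a)–(c), we take $v=l\vee ry$ and use Lemma 4.9 with $\phi=ry$.

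**(a)** Take $r=\frac12$, $s=2\sqrt2-2$, $\lambda=\frac1{2s}$, $l_2=\frac{sx}{1+sx}$ and $l_1=\frac{sz}{1+sz}$.

The $(\frac12,\frac s2)$-window of $x$ has lower end $l_2$ and upper end $\frac12(1-s(1-x))$. It is non-empty because $(1+sx)(1+s(1-x))\le(1+s/2)^2=2$. Its upper end is at least $x/2\ge ry$, so it contains $l_2\vee t$.

The $(\frac1{2(1+s)},\frac s{2(1+s)})$-window of $z$ has lower end $l_1\le\frac12$ and upper end at least $\frac12$, so it contains $l_1\vee t$.

Finally, $l\le x/2+(s-\frac12)z\le ry+z$. The coefficients obtained are $\lambda s/2=\frac14$ and $\frac{(1-\lambda)s}{2(1+s)}=\frac{11-6\sqrt2}{28}$.

**(b)** Take $r=\frac12$, $\lambda=\frac34$, $l_1=\frac{z'}{5+z'}\le\frac16$ and $l_2=l_1\vee\frac{2x}{3+2x}$.

The $(\frac12,\frac13)$-window of $x$ has upper end $\frac16+\frac x3$. This is at least each of $\frac16$, $\frac x2$ and $\frac{2x}{3+2x}$, so the window contains $l_2\vee t$. The $(\frac5{12},\frac1{12})$-window of $z'$ has lower end $l_1$ and upper end at least $\frac12$, so it contains $l_1\vee t$.

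Here $l\le ry+z/2+z'/5$, and $z/2+z'/5\in K_D$. The coefficients are $\frac14$ and $\frac1{48}$.

**(c)** Take $r=\lambda=1-\kappa$, $l_2=h(x)$ and $l_1=\frac z{1+z}$. By (2), we have $l_1\le l_2$, $l_2\vee t=h(x)$ and $l\le ry+z$. Theorem 2.3 applies to $h(x)$. The $(\frac\kappa2,\frac\kappa2)$-window of $z$ has lower end $l_1$ and upper end at least $r>\frac12$, so it contains $l_1\vee t$. The coefficients are $\kappa(1-\kappa)$ and $\kappa^2/2$.

**(d)** Let $v=h(z+ry)\vee ry$. By (2), $ry\le v\le ry+z$.

The function $(1-t)e^t$ decreases from $1$, and $(1-t)(1+2t/\sqrt3)$ is concave and equals $1$ at $t=0$. Hence, $1\ge\omega(t)\ge\omega(r)$ for all $t\in[0,r]$. By (2),
$$\frac{1-ry_i}{1-h(z_i+ry_i)}\ge\omega(ry_i)\ge\omega(r),$$
so Lemma 2.1 gives $F(v)\ge\omega(r)F(h(z+ry))$. Now apply Theorem 2.3 with $o=rx^0(\nu)+(1-r)x^1(\nu)$. By concavity, $F(o)\ge rF(x^0(\nu))+(1-r)F(x^1(\nu))$.

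**(e)** Take $v=h(z')$ and $r=0$.

**(f)** Here we do not use Lemma 2.2. Let $A=\frac{1-m}2\le\frac49$. Every $(A,A)$-window is non-empty, because $A(1+x)(2-x)\le1$.

For the first bound, apply Lemma 4.9 with $\phi=\frac{a+y}2\in K_N$, $\lambda=\frac12$, $l_2=\frac x{1+x}$ and $l_1=\frac z{1+z}$. The $(A,A)$-window of $x$ has upper end at least $\frac{m+x}2\ge\phi$, so it contains $l_2\vee t$. The $(\frac A2,\frac A2)$-window of $z$ has upper end at least $\frac{1+m}2$, so it contains $l_1\vee t$. Since $l\le\phi+z$, the vector $l\vee\phi$ is in $K$. Its coefficients are $\frac{1-m}4$ and $\frac{1-m}8$.

For the second bound, output $a\vee\frac{z'}{1+z'}\in K$. It lies in the $(A,A)$-window of $z'$, whose upper end is at least $m$. ∎

### 4.4 Comparison with the Earlier Guarantees

**Proposition 4.10.** For every $f\ge\mathbf 0$, we have $\Phi(f)\ge S(f)$, with strict inequality if $f_2>0$. Also, $\Phi(f)\ge\kappa f_2$, with strict inequality if $f_1=f_2<f_0$.

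*Proof.* Fix $t\le T$ in (1), and let $c_0,c_1,c_2$ be the three coefficients there. Then $4c_0\le1$. Since $t^2/(e^t-1)$ increases on $(0,1]$, we also have $c_1\le c_0/(2e-2)\le0.291c_0$.

Average the expressions (a), (b) and (e) with weights $3.28c_0$, $0.72c_0$ and $1-4c_0$. In this average, the coefficient of $f_0$ is $c_0$, and the coefficient of $f_1$ is at least $0.294c_0\ge c_1$. The coefficient of $f_2$ is $\kappa-(4\kappa-0.015)c_0\ge\kappa-bc_0$, where $b=1.842$. This exceeds $c_2$, because
$$bc_0+c_2=e^{-T}\big[b(1-e^{-t})-t+T\big]\le e^{-T}[b-1-\ln b+T]\le\frac{e^{b-2}}b<0.4636<\kappa.$$

The second claim follows from (e) and (d). If $f_1=f_2$, the function maximized in (d) equals $\kappa f_2$ at $r=0$, and its derivative there is $\kappa(f_0-f_1)$. ∎

## 5 Online Maximization

In the online setting, an oblivious adversary fixes continuously differentiable DR-submodular functions $F_1,\dots,F_L\colon[0,1]^n\to[0,1]$. In step $t$, the algorithm picks $w^{(t)}\in K$, and only then gets oracle access to $F_t$. The value vector $f$ of a benchmark is now computed with respect to $\sum_tF_t$.

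**Theorem 5.1.** Given the table of Theorem 4.1, there is an online algorithm that uses polynomially many queries per step and obeys, for every benchmark,
$$\sum_{t=1}^L\mathbb E[F_t(w^{(t)})]\ge\Gamma_m(f)-O(\varepsilon L)-\mathrm{poly}\big(n,\tfrac1\varepsilon,\tfrac1{1-m}\big)\sqrt L.$$
With $(1-m)\Phi(f)$ in place of $\Gamma_m(f)$, no table is needed and each step takes polynomial time.

*Proof.* Steps 1, 2 and 4 of the normalization do not depend on the objective, and they ensure (4) for every $F_t$. Run each scheme with its own learner, using $F_t$ in step $t$. This is possible because a scheme picks $w$ before making any query.

Summing (5) and applying (3) shows that an $\alpha$-scheme earns at least $\langle\alpha,f\rangle-O(\varepsilon L)-\mathrm{poly}\cdot\sqrt L$ in expectation. Choose among the polynomially many schemes using the Hedge algorithm [11]. Its additional regret is absorbed in the last term. ∎

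## 6 Inapproximability

**Theorem 6.1.** Fix $m\in[0,1)$, $f\ge\mathbf 0$ and $\varepsilon>0$. There is a constant $c^*>0$ such that the following holds for infinitely many $n$. There are polytopes $K_N,K_D\subseteq[0,1]^n$, with $K_D$ down-closed and $\min_{y\in K_N}\|y\|_\infty=m$, and a distribution over smooth non-negative DR-submodular functions $F$, such that:

- every $F$ has a benchmark whose value vector is at least $f$;
- every algorithm that makes at most $e^{c^*n}$ value and gradient queries and outputs $w\in K$ has $\mathbb E[F(w)]\le\Gamma_m(f)+\varepsilon$.

Moreover, $\beta D^2=O(1)$ for these instances.

The last statement shows that allowing the additive error of [13] does not help. The proof follows Vondrák's construction [17], with zero imbalance replacing invariance under a group.

*Proof.* Take a template $G$ with $G(u^j)\ge f_j$ for all $j$ and $\operatorname{val}(G)\le\Gamma_m(f)+\varepsilon/3$. The constants hidden below may depend on this template.

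*Flattening near the diagonal.* Let
$$\bar G(u)=G(\iota\bar u),\qquad H=G-\bar G,\qquad\Delta(u)=\|u-\iota\bar u\|_2.$$
The function $\bar G$ is non-negative and DR-submodular. Since $G$ has zero imbalance, both $H$ and $\nabla H$ vanish on the diagonal. Taylor's theorem gives $|H|=O(\Delta^2)$ and $\|\nabla H\|=O(\Delta)$.

Fix a smooth function $\chi_0\colon\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $T\ge1$, let $\chi=\chi_0(T^{-1}\ln\Delta)$, with $\chi=0$ on the diagonal. The first and second partial derivatives of $\chi$ are $O(1/(T\Delta))$ and $O(1/(T\Delta^2))$, respectively. Therefore,
$$\partial_e\partial_{e'}(\bar G+\chi H)=(1-\chi)\,\partial_e\partial_{e'}\bar G+\chi\,\partial_e\partial_{e'}G+O(1/T)\le O(1/T).$$
For a large enough constant $T$, it follows that
$$\hat G=(1-\chi)\bar G+\chi G+\tfrac\varepsilon3J$$
is smooth, non-negative and DR-submodular.

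No $u^j$ is diagonal, so we may also assume that $\Delta(u^j)\ge e^{-T}$. This gives $\hat G(u^j)\ge f_j$. On the open set $\{\Delta<e^{-2T}\}$, the function $\hat G$ equals $G_0=\bar G+\frac\varepsilon3J$, which depends only on $\bar u$.

*The instance.* Take $k$ blocks of $n'$ coordinates each, where all the numbers $n'\pi_{c,\ell}$ are integers. Let $K_N$ and $K_D$ consist of the vectors in the cube whose block averages lie in $\hat K_N$ and $\hat K_D$, respectively. The vector that equals $\hat a_c$ on each block $c$ belongs to $K_N$ and has norm at most $m$. To make the minimum norm exactly $m$, add one coordinate that the objective ignores, fixed to $m$ in $K_N$ and to $0$ in $K_D$.

Split each block $c$ uniformly at random into groups $(c,\ell)$ of sizes $n'\pi_{c,\ell}$. Let $u(x)$ be the array of group averages of $x$, and define
$$F(x)=\hat G(u(x)),\qquad F_0(x)=G_0(u(x)).$$
The vector $\overline{u(x)}$ lists the block averages of $x$. Hence, $F_0$, $K_N$ and $K_D$ do not depend on the random split.

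Give the coordinates of group $(c,\ell)$ the value $\ell_0-\ell_1$ in $q$, the value $\ell_1$ in $p_1$, and the value $\ell_2$ in $p_2$. This is a benchmark, and its values are $\hat G(u^j)\ge f_j$. The entries of the Hessian of $F$ are $O(n^{-2})$, so $\beta=O(1/n)$, while $D^2\le n$.

*Indistinguishability.* For a fixed $x$, Hoeffding's inequality for sampling without replacement shows that $\Delta(u(x))<e^{-2T}$ with probability $1-e^{-\Omega(n)}$. In this event, $F$ and $F_0$ have the same value and gradient at $x$.

Fix the random bits of the algorithm, and run it on $F_0$. If $c^*$ is small enough, a union bound shows that, with probability $1-e^{-\Omega(n)}$, the above event holds for all its queries and for its output $w$. In that case, its run on $F$ is identical. The block averages of $w$ lie in $W$, so
$$F(w)=F_0(w)\le\operatorname{val}(G)+\varepsilon/3\le\Gamma_m(f)+2\varepsilon/3.$$
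Since $F$ is bounded by a constant, the remaining event contributes at most $\varepsilon/3$ to the expectation for large $n$. ∎

Theorems 4.2 and 6.1 together show that $\Gamma_m\ge(1-m)\Phi$. Thus, Theorem 4.1 inherits the strict improvements of Proposition 4.10.

**Corollary 6.2.** Let $\kappa^*=\Gamma_0(1,1,1)$. Consider either DR-submodular maximization over a down-closed body, or maximization of a non-negative submodular set function over a matroid. For every constant $\varepsilon>0$, the ratio $\kappa^*-\varepsilon$ is achievable with polynomially many queries in quasi-polynomial time, and the ratio $\kappa^*+\varepsilon$ requires exponentially many queries.

*Proof.* For a down-closed body, use Theorem 4.1 with $K_N=\{\mathbf 0\}$, taking $p_1=p_2$ to be an optimal solution. For a matroid, apply the same algorithm to the multilinear extension over the matroid polytope, and then use pipage rounding [6, 17]. Sampling estimates the extension up to any inverse polynomial fraction of its maximum. This suffices, since the algorithm amplifies evaluation errors by only a polynomial factor.

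For the hardness, use Theorem 6.1 with $m=0$ and $f=(1,1,1)$. Here $\mathbf 0\in K_N$, so $K_D\subseteq K$, and $K_D$ contains the vector $p_2$ of value at least $1$. This proves the claim for down-closed bodies. The restriction of $F$ to $\{0,1\}^n$ is submodular. Consider the partition matroid that allows $n'x^2(\pi)_c$ elements from block $c$. All its independent sets lie in $K_D$, and $p_2$ is one of them. This proves the claim for matroids. ∎

## 7 Conclusion

We have identified $\Gamma_m$ as the optimal guarantee, in the oracle model, for DR-submodular maximization over the sum of a general and a down-closed convex body. We have also improved the guarantee available in polynomial time.

Two questions remain open. The first is to evaluate $\Gamma_m$. Combining our theorems with [1, 2, 12] gives $\Gamma_m(1,0,0)=\frac14(1-m)$ and $0.4641\le\kappa^*\le0.4705$. By subadditivity, $\Gamma_0(1,\rho,\rho)\le\frac14(1-\rho)+0.4705\rho$ for $\rho\in[0,1]$. The second question is whether the table can be built in polynomial time. Its quasi-polynomial size is caused by the logarithmically many scales on which the entries of a state may lie.
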